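# Multi-Issue Negotiation with Deadlines Can Have No Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the package deal procedure, in which two agents with additive utilities divide several shrinking pies by alternating offers before a deadline. Fatima, Wooldridge, and Jennings state a sequential equilibrium for this procedure when each agent is uncertain about the other's weights. We show that, under such two-sided uncertainty, there may be no perfect Bayesian equilibrium at all, even in mixed strategies. With a deadline of three periods, existence fails on a nonempty open set of instances. It also fails for some instances with every longer odd deadline. An equilibrium always exists with at most two periods, and with three periods under one-sided uncertainty. We then determine how far the opening move must be enriched to restore existence. If the first mover has $r\ge2$ types, then $r$ payoff-irrelevant labels on the opening offer suffice, provided that later offers have as many labels as the two agents have types in total. For every odd deadline of at least three, $r-1$ opening labels can be insufficient, however many are available later.

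## 1. Introduction

Agents who must settle several issues can discuss them separately or combine them in a *package deal*. Fatima, Wooldridge, and Jennings (2006), henceforth FWJ, compare these procedures for agents with deadlines, discount factors, and privately known weights on the issues. Their Theorem 8 states a sequential equilibrium of the package deal under *symmetric uncertainty*, meaning that each agent is uncertain about the other. Their conclusions for that setting about running time, delay, Pareto optimality, and the best procedure all refer to this equilibrium.

One might hope to improve these results by finding an equilibrium that is cheaper to compute or reaches agreement sooner. We show that no such result can hold for all instances, because some instances have no equilibrium. In particular, Theorem 8 of FWJ cannot be repaired by changing the strategies or allowing randomisation. The same is true of their Theorem 18, whose model of interdependent issues includes independent issues as a special case.

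The obstruction comes from ties. Backward induction usually lets an indifferent responder accept. In our instances, every type of proposer wants to offer the same package, but each wants a different type of responder to reject it. Each can obtain its preferred responses by changing the package arbitrarily little. An equilibrium would therefore have to resolve the ties at a single package in several incompatible ways.

Nonexistence is known for abstract signalling games, and cheap talk is known to remedy it (Manelli, 1996). The negotiation model is far more restrictive. Types are independent, values are private, utilities are linear and increasing, and a rejected offer has no direct effect on anyone's payoff. Our contribution has three parts.

1. *Nonexistence.* We construct instances of this model without an equilibrium, starting at the shortest deadline for which that is possible.
2. *Robustness.* For three periods, the failure survives every sufficiently small change to the weights, discount factors, and priors.
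3. *A tight bound on communication.* We allow offers to carry costless labels and, for odd deadlines of at least three, find the exact number needed on the opening offer.

| Deadline $n$ | Uncertainty | Labels | Does an equilibrium always exist? |
|---|---|---|---|
| $n\le2$ | any | none | Yes (Theorem 1) |
| $n=3$ | one-sided | none | Yes (Theorem 1) |
| $n=3$ | two-sided | none | No, on an open set (Theorem 3) |
| odd $n\ge3$ | two-sided | $r-1$ initially, any number later | No (Theorems 2 and 4) |
| any $n$ | any | $r$ initially, $r+r'$ later | Yes (Theorem 5) |

Table 1: Summary of results. The first mover has $r$ types and its opponent has $r'$.

Section 2 defines the model, and Section 3 treats the cases in which short deadlines ensure existence. Section 4 gives the counterexamples, and Section 5 the matching existence theorem. Section 6 discusses earlier work and Section 7 concludes. Appendix A collects the notation.

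## 2. The Package Deal Procedure

Agents $a$ and $b$ negotiate over $m$ divisible issues for at most $n$ periods. Issue $c$ has discount factor $\delta_c\in(0,1]$ and size $s^t_c=\delta_c^{t-1}$ in period $t$. Agent $a$ proposes in odd periods and $b$ in even periods. We always describe a *package* by the vector $y$ of $b$'s shares, where $0\le y\le s^t$. The responder accepts or rejects the whole package.

Agent $a$ has a type $i\in I$ with weight vector $k_i$, and $b$ has a type $j\in J$ with weight vector $l_j$. All weights are strictly positive. Agreement on $y$ in period $t$ gives utilities
$$k_i\cdot(s^t-y)\qquad\text{and}\qquad l_j\cdot y.$$
Both agents get zero if the deadline passes. Types are private and are drawn independently from priors $p$ and $q$, whose supports are the finite sets $I$ and $J$.

This is the model of FWJ, who put the two priors on a common list of vectors. Our $I$ and $J$ are the supports of those priors, and they differ in our examples. FWJ also allow an agent to quit and receive zero. We omit this move: it is never strictly profitable, and in our examples it is strictly inferior except as the final response, where it amounts to rejection.

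To measure communication, we let an *offer* in period $t$ consist of a package and a *label* in $\{1,\dots,L_t\}$. Labels are public and do not enter utilities. The original procedure is the case $L_t=1$ for all $t$.

An *equilibrium* consists of Borel behaviour strategies and Borel beliefs. At each public history there is a belief $\mu$ about $a$'s type and a belief $\nu$ about $b$'s type. We require the following.

- **(E1)** At every history, each type's continuation strategy is optimal, given the belief about its opponent and the opponent's strategy.
- **(E2)** The initial beliefs are the priors. A move changes only the belief about the mover. At every history, this belief is updated by Bayes' rule for almost every move, under the distribution induced by the current belief and strategies.

This is perfect Bayesian equilibrium (Fudenberg & Tirole, 1991). All types of an agent hold the same belief about the opponent, and nothing further is required of beliefs after unexpected moves. When the sets of offers are finite, every sequential equilibrium (Kreps & Wilson, 1982) satisfies these conditions, because types are independent and moves are public. We use the theorem of Kreps and Wilson that every finite game with perfect recall has a sequential equilibrium.

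## 3. Negotiation with Short Deadlines

We first identify cases in which backward reasoning succeeds.

**Theorem 1** *Without labels, an equilibrium exists if $n\le2$, or if $n=3$ and one agent has a single type.*

**Proof:** In period $n$, let the proposer demand everything and let every offer be accepted. In period $n-1$, let the responder accept exactly when its share is worth at least the whole of $s^n$. For each proposer type and each nonempty set of responder types, fix a best package acceptable to that set. Under any belief, one of these finitely many packages is optimal. This settles $n\le2$.

Let $n=3$, and write $R_i=k_i\cdot s^3$.

Suppose that $a$ has a single type $i$. An optimal counteroffer by type $j$ leaves $a$ exactly $R_i$ and gives $j$ some utility $U_j$. Let $j$ accept in period 1 exactly when $l_j\cdot y\ge U_j$. Agent $a$ then maximises
$$\Pr(y\text{ is accepted})\,\bigl(k_i\cdot(s^1-y)-R_i\bigr).$$
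This function is upper semicontinuous on the nonempty compact set where its second factor is nonnegative, so it has a maximiser.

Suppose instead that $b$ has a single type, with weights $l$. Among the period-2 packages acceptable to at least one type, let $y^\circ$ be best for $b$. Let $\bar U=l\cdot y^\circ$, and let $i^\circ$ be a type that accepts $y^\circ$. This package leaves no type $i$ more than $R_i$, since otherwise $b$ could take more.

In period 1, let $b$ accept every package with $l\cdot y\ge\bar U$, which is optimal under every belief. Let $y_i$ be type $i$'s favourite such package. If $\bar U=0$, all types offer $0$ and we are done.

Otherwise, let $b$ reject all remaining packages. After a nonzero one, $b$ believes that it faces $i^\circ$ and counters with $y^\circ$, leaving type $i$ with $R_i$. Now consider the finite game in which type $i$ chooses between $y_i$ and $0$, and $b$ answers $0$ with one of the counteroffers fixed above. Complete the strategies and beliefs with a sequential equilibrium of this game. Offering $0$ yields type $i$ at least $R_i$, so no other offer is profitable. $\square$

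## 4. Negotiation with Symmetric Uncertainty

A counterexample must overcome two difficulties. First, a proposer has to prefer that one type of its opponent reject its best offer. We arrange this by making that type's counteroffer generous to one particular type of proposer. Second, unexpected offers must not be deterred by unfavourable beliefs. For this we add types of $b$, called *guards*, whose counteroffers reward any type of $a$ that is thought unlikely.

### 4.1 The Instances

Fix $r\ge2$ and $\Gamma\in[2,5/2]$, and put
$$g=\frac1{4r},\qquad N=9r^2,\qquad C=\Gamma-g,\qquad V=(N+1)g.$$
A further parameter $\eta>0$ is chosen sufficiently small after these.

Agent $a$ has types $I=\{1,\dots,r\}$. Agent $b$ has $N$ *regular* types $J_0=\{1,\dots,N\}$ and, for each $i\in I$, a separate set $J_i$ of $4r$ guards. Thus $|J|=13r^2$. Both priors are uniform.

We say that type $i$ of $a$ *owns* the regular type $i$ and the guards in $J_i$. The regular types $r+1,\dots,N$ have no owner. Put $\kappa_j=1-2g$ for an owned regular type and $\kappa_j=3g$ for a guard.

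There is a *shared* issue $\sigma_h$ for each $h\in J_0$ and a *private* issue $\pi_h$ for each $h\in J$, so $m=22r^2$. For $i\in I$ and $h\in J_0$, define
$$\lambda_{ih}=\begin{cases}-C/(N-2)&\text{if }h=i,\\ \phantom{-}C/(N-2)&\text{otherwise.}\end{cases}$$
Note that $\sum_h\lambda_{ih}=C$ and $|\lambda_{ih}|<1/10$. Table 2 gives the weights.

| Issue | Type $i$ of $a$ | Regular type $j$ | Guard $j$ |
|---|---|---|---|
| $\sigma_h$ | $C+\eta\lambda_{ih}$ | $1+\eta$ if $h=j$, otherwise $1$ | $\eta$ |
| $\pi_h$ | $\kappa_h$ if $i$ owns $h$, otherwise $1$ | $1$ if $h=j$, otherwise $\eta$ | $1$ if $h=j$, otherwise $\eta$ |

Table 2: The agents' weights.

For small $\eta$, these weights have three properties.

**(P1)** For all $i$ and $j$, the ratio $l_j(c)/k_i(c)$ lies in $[1,1/(3g)]$ when $c=\pi_j$, and is less than $1$ for every other issue.

**(P2)** For each $i$,
$$k_i=\sum_{h\in J_0}\lambda_{ih}\,l_h+\hat k_i,$$
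where $\hat k_i$ is zero on the shared issues and positive on all others. Indeed, the sum has coordinate $C+\eta\lambda_{ih}$ at $\sigma_h$. As $\eta\to0$, its coordinate at $\pi_j$ tends to $\lambda_{ij}$ for a regular type and to zero for a guard. The corresponding coordinates of $k_i$ are at least $3/4$ and $3g$.

**(P3)** The matrix $(l_j(\sigma_h))_{j,h\in J_0}$ is nonsingular, since it is the all-ones matrix plus $\eta$ times the identity. Let $y^*$ equal $1/(N+\eta)$ on each shared issue and zero elsewhere. It is the only vector supported on the shared issues that is worth $1$ to every regular type. It is worth less than $1$ to every guard, and $k_i\cdot y^*=C$ for all $i$.

Now let $n=3$, and give all issues a common discount factor $\delta$ with
$$1-\frac1{88r^3}\le\delta<1. \tag{1}$$
Take $\Gamma=1+1/\delta$. The total weight $K=\sum_c k_i(c)$ is the same for all $i$, and $K<3m$. We measure shares in units such that each issue initially contains $1/(K\delta(1-\delta))$ units. This only rescales utilities. In these units,
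$$k_i\cdot(s^2-s^3)=1,\qquad k_i\cdot(s^1-s^3)=\Gamma. \tag{2}$$
By (1), every issue contains more than $1/(3g)$ units in periods 1 and 2.

### 4.2 The Last Two Periods

Suppose that an equilibrium is given, with any numbers of labels.

In period 3, every type of $b$ accepts any nonzero package. Hence type $i$ of $a$ obtains $k_i\cdot s^3$ and leaves $b$ nothing, whatever the history. Define an agent's *gain* as its utility minus this continuation utility. By (2), agreement on $y$ gives type $i$ a gain of $\Gamma-k_i\cdot y$ in period 1 and $1-k_i\cdot y$ in period 2. Type $j$ gains $l_j\cdot y$ in either period.

Fix an opening offer, and let $\mu$ be the belief that follows it. Let $U_j$ be type $j$'s expected gain from rejecting. Let $w_{ij}\ge0$ be type $i$'s expected gain from $j$'s counteroffer, which we call its *rent*.

**Lemma 1** *If $j$ has no owner, then $U_j=1$. If $i$ owns $j$, then $U_j=\max\{1,\mu_i/\kappa_j\}$ and $w_{ij}\le1-\kappa_j$. In that case $w_{ij}=1-\kappa_j$ when $\mu_i<\kappa_j$, and $w_{ij}=0$ when $\mu_i>\kappa_j$. No type receives rent from a type it does not own.*

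**Proof:** In period 2, type $i$ accepts if $k_i\cdot y<1$ and rejects if $k_i\cdot y>1$. Type $j$'s gain from proposing $y$ is therefore at most
$$\mu\{i:k_i\cdot y\le1\}\;l_j\cdot y.$$
It can approach this amount by shrinking $y$ slightly. So $U_j$ is the maximum of this expression, and $j$ almost surely proposes a maximiser.

By (P1), the unique maximiser of $l_j\cdot y$ subject to $k_i\cdot y\le1$ consists of $1/k_i(\pi_j)$ units of $\pi_j$. A package acceptable to a non-owner is thus worth at most $1$ to $j$, with equality only for one unit of $\pi_j$. That package is acceptable to all types. It gives the owner a gain of $1-\kappa_j$ and the other types zero.

A package acceptable only to the owner $i$ yields at most $\mu_i/\kappa_j$. If $\mu_i>0$, equality requires $1/\kappa_j$ units of $\pi_j$, which gives no type a positive gain. Comparing the two candidates proves the lemma. $\square$

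### 4.3 The First Period

Let $\omega$ be an opening offer with package $y$. Type $j$ accepts if $l_j\cdot y>U_j$ and rejects if $l_j\cdot y<U_j$. Form a random set $A\subseteq J$ by including each type independently with its probability of acceptance. Type $i$'s expected gain from $\omega$, multiplied by $|J|$, is
$$\Phi_i(\omega)=\mathbb E\Bigl[\,|A|\,(\Gamma-k_i\cdot y)+\sum_{j\notin A}w_{ij}\Bigr]. \tag{3}$$

**Lemma 2** *If $\mu_i>3g$ after $\omega$, then $\Phi_i(\omega)\le V$. Equality requires that $y=y^*$ and that $A=J_0\setminus\{i\}$ with probability one.*

**Proof:** Fix a set $A$ of positive probability. By Lemma 1, type $i$ receives no rent from guards. The expression inside (3) is therefore
$$X=|A|\,(\Gamma-k_i\cdot y)+w,$$
where $w=w_{ii}\le2g$ if $i\notin A$, and $w=0$ otherwise. Every $U_j$ is at least $1$, and $w>0$ implies $U_i=1$. Hence
$$l_j\cdot y\ge1\ \text{ for }j\in A,\qquad l_i\cdot y\le1\ \text{ if }w>0. \tag{4}$$
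The rest of the proof uses only (4), $w\le2g$, and $y\ge0$.

If $k_i\cdot y\ge\Gamma$, then $X\le2g<V$. So assume that $k_i\cdot y<\Gamma$. This bounds every coordinate of $y$ by $\Gamma/(3g)$, and the error terms $o(1)$ below tend to zero uniformly as $\eta\to0$.

Let $A_0$ and $A_1$ be the regular types and the guards in $A$, and let $T=\sum_h y(\sigma_h)$. By (4), we have $y(\pi_j)\ge1-T-o(1)$ for $j\in A_0$, and $y(\pi_j)\ge1-o(1)$ for $j\in A_1$. Consequently,
$$\begin{aligned}k_i\cdot y&\ge CT+3g|A_0|\max\{1-T,0\}+3g|A_1|-o(1)\\&\ge\min\{C,\,3g|A_0|\}+3g|A_1|-o(1).\end{aligned} \tag{5}$$

If $3g|A_0|\le C$, then (5) gives
$$X\le|A|\,(\Gamma-3g|A|)+2g+o(1)\le\frac{\Gamma^2}{12g}+2g+o(1)\le Ng+o(1).$$
The last step uses $\Gamma^2/(12g^2)\le25r^2/3\le N-2$.

If $3g|A_0|>C$, then (5) gives $0<\Gamma-k_i\cdot y\le g-3g|A_1|+o(1)$. Thus $A_1$ is empty and $X\le|A|g+w+o(1)$. This is at most $Ng+o(1)$ whenever $w=0$ or $|A|\le N-2$.

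Choose $\eta$ so small that these error terms are below $g/2$. Then $X<V-g/2$, except possibly when $w>0$ and $A=J_0\setminus\{i\}$.

In that remaining case, (P2), (4), and the signs of the $\lambda_{ih}$ give the exact bound
$$k_i\cdot y=\sum_{h\in J_0}\lambda_{ih}\,l_h\cdot y+\hat k_i\cdot y\ \ge\ \sum_{h\in J_0}\lambda_{ih}=k_i\cdot y^*. \tag{6}$$
Equality requires that $y$ be supported on the shared issues and be worth $1$ to every regular type. By (P3), this means $y=y^*$. Hence $X\le(N-1)g+2g=V$, with equality only at $y^*$. Taking expectations completes the proof. $\square$

**Theorem 2** *Let $r\ge2$ and let $\delta$ satisfy (1). There is an instance with deadline three, common discount factor $\delta$, $22r^2$ issues, $r$ types of $a$, and $13r^2$ types of $b$ that has no equilibrium if $L_1<r$, whatever $L_2$ and $L_3$ are. In particular, it has no equilibrium without labels.*

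**Proof:** Take the instance of Section 4.1 and suppose that it has an equilibrium. Let $\Phi_i^*$ be type $i$'s equilibrium gain multiplied by $|J|$. Then $\Phi_i(\omega)\le\Phi_i^*$ for every $\omega$, with equality for almost every offer that type $i$ makes.

*Step 1: $\Phi_i^*\le V$ for every $i$.* With positive probability, type $i$ makes an offer after which $\mu_i>3g$. Otherwise Bayes' rule would give
$$4g=p_i=\mathbb E\bigl[\mu_i\,\mathbf 1\{\mu_i\le3g\}\bigr]\le3g.$$
Choose such an offer $\omega_i$ with $\Phi_i(\omega_i)=\Phi_i^*$, and apply Lemma 2.

*Step 2: after every offer whose package is sufficiently close to $y^*$, we have $\mu_i\ge3g$ for all $i$.* By (P3), all guards reject such a package, and $\Gamma-k_i\cdot y>0$ for all $i$. If $\mu_i<3g$, each guard in $J_i$ gives type $i$ a rent of $1-3g$. All other terms in (3) are nonnegative, so
$$\Phi_i(\omega)\ge4r(1-3g)=4r-3>\frac{9r^2+1}{4r}=V.$$
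This contradicts Step 1. The argument applies whether or not the offer is made in equilibrium.

*Step 3: $\Phi_i^*=V$ for every $i$.* By (P3), for small $\varepsilon>0$ there is a package on the shared issues that is worth $1-\varepsilon$ to regular type $i$ and $1+\varepsilon$ to every other regular type. It tends to $y^*$ as $\varepsilon\to0$.

By Step 2, after this package every type of $a$ has probability at most $1-3g<1-2g$. Lemma 1 then gives $U_j=1$ for all regular $j$, and $w_{ii}=2g$. So regular type $i$ rejects and the other regular types accept. Letting $\varepsilon\to0$ gives $\Phi_i^*\ge(N-1)g+2g=V$.

*Step 4: $L_1\ge r$.* We now have $\Phi_i(\omega_i)=V$. By Lemma 2, every $\omega_i$ has package $y^*$ and is accepted by exactly the types in $J_0\setminus\{i\}$. These $r$ sets differ, so the offers $\omega_1,\dots,\omega_r$ differ. Since their packages coincide, they carry $r$ different labels. $\square$

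### 4.4 Perturbed Instances

The ties at $y^*$ might appear to be a coincidence of the parameters. They are instead produced by the proposer's optimisation: $y^*$ is a nondegenerate vertex at which the linear programs of all its types are solved. When the parameters move, this vertex moves with them.

**Theorem 3** *Consider instances with deadline three, $88$ issues, two types of $a$, and $52$ types of $b$. There is a nonempty open set of weights, discount factors, and priors for which the procedure without labels has no equilibrium.*

**Proof:** Fix an instance from Theorem 2 with $r=2$, including its value of $\eta$, and perturb all its parameters slightly. Rescale each $k_i$ so that $k_i\cdot(s^2-s^3)=1$, and put $\Gamma_i=k_i\cdot(s^1-s^3)$. Rescale each $l_j$ so that $l_j(\pi_j)=\max_i k_i(\pi_j)$. All scaling factors tend to $1$ as the perturbation vanishes.

For every $j$, let its owner be a type with the smaller weight on $\pi_j$, and put
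$$\kappa_j=\frac{\min_i k_i(\pi_j)}{\max_i k_i(\pi_j)}.$$
Previously owned types keep their owners, and their values of $\kappa_j$ change only slightly. For the other regular types, $\kappa_j$ is close to $1$.

For both types of $a$, issue $\pi_j$ still has the strictly largest ratio $l_j(c)/k_i(c)$. The two candidate counteroffers now consist of $1/\max_i k_i(\pi_j)$ and $1/\min_i k_i(\pi_j)$ units of $\pi_j$. They remain feasible and are worth $1$ and $1/\kappa_j$ to $j$. Thus Lemma 1 holds exactly.

The matrix in (P3) remains nonsingular. Define $y^*$, supported on the shared issues, by $l_h\cdot y^*=1$ for $h\in J_0$. Define the $\lambda_{ih}$ by requiring $\hat k_i$ in (P2) to vanish on the shared issues. These quantities vary continuously. Hence $y^*$ remains positive on the shared issues, the $\lambda_{ih}$ keep their signs, and $\hat k_i$ remains positive on the private issues.

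In (3), type $j$ now has weight $\tilde q_j=|J|q_j$, which is close to $1$. Replace $V$ by
$$V_i=(\Gamma_i-k_i\cdot y^*)\sum_{h\in J_0\setminus\{i\}}\tilde q_h+\tilde q_i(1-\kappa_i),$$
which is close to $V$. Let $\kappa^+$ and $\kappa^-$ be the largest and smallest values of $\kappa_j$ among the guards.

We claim that Lemma 2 holds with $\kappa^+$ in place of $3g$ and $V_i$ in place of $V$. All cases but the last had a margin of $g/2$. They persist because packages are bounded and the new rents from regular types tend to zero. In the last case, only regular type $i$ and the guards reject. The guards give type $i$ exactly zero rent, and (6) holds exactly. This proves the claim.

Finally, repeat the proof of Theorem 2, using $\kappa^+$ in Step 1 and $\kappa^-$ in Step 2. Besides the lemmas, it needs only
$$\kappa^+<p_i,\qquad\sum_{j\in J_i}\tilde q_j(1-\kappa_j)>V_i,\qquad1-\kappa^-<\min_{j\in J_0}\kappa_j,$$
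together with $k_i\cdot y^*<\Gamma_i$ and $l_j\cdot y^*<1$ for guards. All of these inequalities are strict at the original instance. $\square$

### 4.5 Longer Deadlines

We extend the construction by making play from period 3 onwards independent of beliefs.

**Theorem 4** *For every odd $n\ge5$ and every $r\ge2$, there is an instance with deadline $n$, $r$ types of $a$, and discount factors in $\{2/3,1\}$ that has no equilibrium if $L_1<r$, whatever the later numbers of labels are.*

**Proof:** Use the types, priors, and weights of Section 4.1 with $\Gamma=5/2$. Give each of its issues discount factor $1$ and more than $1/(3g)$ units. Add two further issues, with weights again stated per unit.

- Issue $P$ has $P_t=\frac92\left(\frac23\right)^{t-1}$ units in period $t$. Its weight is $1$ for every type of $a$ and $\eta$ for every type of $b$.
- Issue $Z$ has discount factor $1$. Its weight is $1$ for every type of $a$ and $W>1/(3g)$ for every type of $b$. It has $z_3$ units, where
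$$z_t=\sum_{t\le\tau<n,\ \tau\text{ even}}(P_\tau-P_{\tau+1}).$$

Multiplying the weights by the initial sizes turns this into an instance with unit pies. Equation (2) holds because $P_2-P_3=1$ and $P_1-P_3=5/2$.

We claim that, after any history, every proposer type in period $t\ge3$ offers $b$ exactly $z_t$ units of $Z$ and nothing else, and that the continuation utilities are $k_i\cdot s^t-z_t$ and $Wz_t$. This holds for $t=n$, where $z_n=0$.

For the inductive step, note that $Z$ has the strictly largest ratio $l_j(c)/k_i(c)$ for every pair of types. If $t$ is odd, acceptance requires $l_j\cdot y\ge Wz_{t+1}=Wz_t$. If $t$ is even, it requires $k_i\cdot y\le z_{t+1}+P_t-P_{t+1}=z_t$. In either case, the stated package is the proposer's unique best acceptable package against every responder type. The proposer strictly prefers it to delay and can approach it by packages that all types strictly prefer to accept. The responder is indifferent between this package and delay. The claim follows.

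Measure gains relative to the period-3 continuation utilities. Write a package in period 1 or 2 as $(y,f)$, where $b$ receives $z_3-f$ units of $Z$ and shares $y$ of the other issues. The gains are those of Section 4.2, with $k_i\cdot y$ replaced by $k_i\cdot y-f$ and $l_j\cdot y$ replaced by $l_j\cdot y-Wf$. Properties (P1)–(P3) hold with $P$ included, so it remains to deal with $f>0$.

In period 2, a package with $f>0$ that is acceptable to type $i$ gives $j$ a gain of at most
$$\frac{1+f}{k_i(\pi_j)}-Wf<\frac1{k_i(\pi_j)}.$$
Hence Lemma 1 is unchanged.

In period 1, put $y'=y/(1+Wf)$. The responses to $(y,f)$ imply (4) for $y'$. If $A$ is empty, then $X\le2g$. Otherwise (4) and (P1) give $k_i\cdot y'\ge3g$, and so, for $f>0$,
$$k_i\cdot y-f=k_i\cdot y'+f\,(W\,k_i\cdot y'-1)>k_i\cdot y'.$$
The bound in Lemma 2, applied to $y'$, now gives $X<V$. Thus Lemma 2 holds, with equality only at $(y^*,0)$. The four steps of Theorem 2 apply without change. $\square$

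## 5. Negotiation with Labelled Offers

We now show that the lower bound on $L_1$ is exact. Following Manelli (1996), we take limits of finite games and use labels to keep apart offers that merge in the limit. Carathéodory's theorem bounds the number of labels.

**Theorem 5** *Every instance has an equilibrium if $L_1\ge|I|$ and $L_t\ge|I|+|J|$ for all $t\ge2$.*

**Proof:** For each positive integer $d$, consider the finite game without labels in which each share $y_c$ in period $t$ is a multiple of $s^t_c/d$. Fix a sequential equilibrium of it.

The *state* at the start of a period is $\zeta=(\mu,\nu,u,v)$, where $u$ and $v$ list the continuation utilities of all types of $a$ and $b$. Let $\mathcal Z_t$ be the set of limits of period-$t$ states, over arbitrary histories and sequences $d\to\infty$. This set is nonempty and compact. In period $n+1$, utilities are zero and beliefs are updated by Bayes' rule where possible.

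Suppose that $a$ proposes in period $t$. The other case is symmetric. A *scenario* at $\zeta\in\mathcal Z_t$ is a triple $e=(y,\alpha,\zeta')$, consisting of a package, acceptance probabilities $\alpha\in[0,1]^J$, and a state $\zeta'=(\mu',\nu',u',v')\in\mathcal Z_{t+1}$, such that for all $i$ and $j$,
$$\begin{aligned}
&(1-\nu\cdot\alpha)\,\nu'_j=\nu_j(1-\alpha_j),\\
&G_j(e):=\alpha_j\,l_j\cdot y+(1-\alpha_j)v'_j=\max\{l_j\cdot y,\,v'_j\},\\
&F_i(e):=(\nu\cdot\alpha)\,k_i\cdot(s^t-y)+(1-\nu\cdot\alpha)\,u'_i\le u_i.
\end{aligned} \tag{7}$$
These conditions are closed, and every offer in a finite game satisfies their finite counterparts. Passing to subsequences gives three facts for each $\zeta\in\mathcal Z_t$.

(a) Every package occurs in a scenario at $\zeta$, because it is a limit of grid packages.

(b) For every $i$, some scenario has $F_i=u_i$, because type $i$ has an optimal offer in each finite game.

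(c) The vector $(\mu,v)$ is a convex combination of vectors $(\mu',G(e))$ from scenarios with $\mu'_i(u_i-F_i(e))=0$ for all $i$. In each finite game, the offers made with positive probability supply such a combination. Carathéodory's theorem reduces it to $D=|I|+|J|$ terms, so it survives the limit.

Every term of positive weight in (c) has $\mu'$ supported within the support of $\mu$. Applying Carathéodory's theorem again leaves at most $|\operatorname{supp}\mu|+|J|$ terms. For each type outside the support, add a scenario from (b) with weight zero. After padding, we obtain scenarios $e_h=(y_h,\alpha_h,\zeta'_h)$ and probabilities $\beta_h$, for $1\le h\le D$, such that for all $i$ and $h$,
$$\sum_h\beta_h\,(\mu'_h,G(e_h))=(\mu,v),\qquad\beta_h\mu'_{h,i}\,(u_i-F_i(e_h))=0,\qquad\max_hF_i(e_h)=u_i. \tag{8}$$

Choose the lexicographically least such list at each state. Also choose the lexicographically least scenario for each state and package. Both choices are Borel, since they are lexicographic minima of the nonempty sections of compact sets.

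We now define play at state $\zeta$. Assign scenario $e_h$ to package $y_h$ with label $h$. Assign to every other offer the chosen scenario for its package. After an offer, the belief about $a$ becomes the scenario's $\mu'$, type $j$ accepts with probability $\alpha_j$, and rejection leads to state $\zeta'$.

A type with $\mu_i>0$ offers $y_h$ with label $h$ with probability $\beta_h\mu'_{h,i}/\mu_i$. A type with $\mu_i=0$ uses the first $h$ for which $F_i(e_h)=u_i$.

These rules satisfy (E2). By (8) and backward induction, the actual continuation utilities equal those recorded in the state. By (7), no type gains from deviating at a single move. Since the horizon is finite and beliefs satisfy (E2), condition (E1) follows.

Start from any state in $\mathcal Z_1$. Its beliefs are the priors. No earlier incentive depends on its vector $v$, so in period 1 we need preserve only the $\mu$-coordinates of the combination in (c). This takes at most $|I|$ scenarios, and hence at most $|I|$ labels. $\square$

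**Corollary 1** *Fix an odd deadline $n\ge3$ and $r\ge2$, and allow $|I|+|J|$ labels in every period after the first. An equilibrium exists in all instances with $r$ types of the first mover if and only if $L_1\ge r$.*

**Proof:** Combine Theorems 2, 4, and 5. $\square$

## 6. Related Work

The model is that of FWJ. Within automated negotiation, Gatti, Di Giunta, and Marino (2008) study one-sided uncertainty about deadlines and obtain equilibria for all parameter values by allowing randomisation. Theorem 2 shows that randomisation is not enough when both agents are uncertain about weights on several issues.

The closest work concerns infinite signalling games. Iorio and Manelli (1990) and Manelli (1996) show that such games can lack sequential equilibria, and Manelli proves that cheap talk restores existence. The standard example is usually credited to van Damme. The idea that different types may need different responses at the same limiting action comes from this literature. It also appears in the work of Jackson, Simon, Swinkels, and Zame (2002) on tie-breaking with communication. Harris, Reny, and Robson (1995) establish a related need for public randomisation in continuous games.

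Those examples are constructed outside the alternating-offers model. To our knowledge, Theorems 2–4 are the first to rule out mixed equilibria in finite-horizon alternating offers with finitely many independent types and linear private values. They also show that the failure occurs on an open set of negotiation problems, and that no fixed finite number of opening labels removes it. The limiting argument in Theorem 5 is an adaptation of established methods, included to show that the lower bound is tight.

Recently, Whitmeyer (2026) attached payoff-irrelevant labels from $[0,1]$ to a seller's menus in order to prove existence in a bargaining game with many goods. There, too, the labels separate offers that coincide in the limit. His game has one-sided uncertainty and differs from ours. Our results show that, in the package deal, labels of this kind cannot be dispensed with.

Myerson and Reny (2020) address nonexistence in infinite games through approximate equilibria and their limiting distributions. Our negative results concern exact equilibria and do not exclude such solutions.

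## 7. Conclusions and Future Work

Under two-sided uncertainty, the package deal with divisible issues can have no equilibrium. Three periods are necessary and sufficient for this to happen, and at that deadline the failure occupies an open set of instances. A general equilibrium comparison of negotiation procedures must therefore change the protocol, restrict the instances, or weaken the solution concept. Limiting offers to a finite grid is one remedy. Labelling offers is another, and for odd deadlines of at least three the opening offer needs, in the worst case, exactly as many labels as the first mover has types.

Several questions remain. We have not settled existence without labels for even deadlines of at least four, or under one-sided uncertainty beyond three periods. We have not tried to minimise the numbers of issues and types in the examples. Finally, we do not know whether $|I|+|J|$ labels are needed after the first period.

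## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Deadline and number of issues |
| $s^t$, $y$ | Sizes of the issues in period $t$, and $b$'s shares |
| $I$, $J$; $p$, $q$ | Type sets and priors of $a$ and $b$ |
| $k_i$, $l_j$ | Weight vectors |
| $\mu$, $\nu$ | Beliefs about $a$ and $b$ |
| $L_t$ | Number of labels in period $t$ |
| $J_0$, $J_i$ | Regular types, and the guards owned by type $i$ |
| $\sigma_h$, $\pi_j$ | Shared and private issues |
| $\kappa_j$ | The owner's weight on $\pi_j$, relative to a non-owner's |
| $U_j$, $w_{ij}$ | Type $j$'s gain from rejecting, and the rent it leaves to type $i$ |
| $\Phi_i$ | Type $i$'s scaled expected gain from an opening offer |
| $y^*$, $V$ | The package that every type of $a$ needs, and the scaled gain it must obtain |
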